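# A Short Proof of the Excess-Risk Bound for Group-Robust Continual Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

A continual learner with limited memory must divide its replay buffer among task groups. In group-robust continual learning (GRCL), this decision rests on an excess-risk bound that weights the statistical error of each group by its expected adversarial weight. The existing proof combines symmetrization, Rademacher complexity, covering numbers, and concentration of suprema. We prove the same bound, under the same assumptions and with a smaller leading constant, from Hoeffding's lemma, a parameter net, and Jensen's inequality. The idea is to use each adversarial weight as a probability density, so that it never has to be decoupled from the data. The same argument handles data-dependent replay sizes and shortens the proof of the guarantee for estimated group identities.

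## 1 Introduction

Rehearsal-based continual learning (CL) limits forgetting by replaying a few stored samples from earlier tasks. When some task groups are rare or difficult, the choice of samples matters. For example, a diagnostic model that stores cases in proportion to their frequency may keep almost nothing about an uncommon disease. Anonymous (2026) addresses this problem with GRCL, which minimizes a regularized worst-group loss. The main theorem of that work is its Proposition 1, an excess-risk bound from which both of its buffer allocation rules are derived.

The difficulty in this bound is that the adversarial weights and the estimation errors depend on the same samples, while the bound involves only the *expected* weights. The original proof separates them in two stages. It first bounds the mean of each group's uniform error, using a case distinction, symmetrization, a cover of the loss vectors, and Massart's finite-class lemma. It then controls the fluctuations around these means, using the bounded-differences inequality and a log-sum-exp estimate.

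One line of earlier work bounds worst-group risk by uniform convergence within groups and a union bound across them (Sohoni et al., 2022; Setlur et al., 2023). Such arguments charge the full model complexity to the smallest group, however little weight it receives, so they do not give the weighted bound. Another line studies random variables selected after seeing the data. Massart (2007, Chapter 2), following an argument of Pisier, bounds the mean of a finite maximum conditional on an event. Russo & Zou (2020) bound selection bias by conditioning on the selected index. Their result for unequal variances involves the root mean square of the noise scales, whereas GRCL needs the smaller arithmetic mean. This suggests a question: **Can a selection argument replace both stages of the GRCL proof?**

Our contributions are the following.

- In Section 3, we prove the main theorem with a single exponential-moment computation. The proof needs no symmetrization, Rademacher complexity, or concentration of suprema, and it lowers the leading constant from 4 to 1.
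- In Section 4, we use the same lemma to recover the complete guarantee for estimated groups (Anonymous, 2026, Propositions 3 and 5). We also replace the two martingale arguments in its proof by a count of misassigned tasks.

The exponential-moment computation is the Pisier–Massart argument with a weight in place of an event, and applying it to each selected index follows Russo and Zou. The initial comparison of objectives and the net radius are those of Anonymous (2026). What we add is the observation that these ingredients alone suffice. The rates are unchanged.

## 2 System Model and Problem Formulation

### 2.1 Rehearsal-based CL

Fix a time $t$ at which $K$ groups have appeared, with distributions $\mathcal D_1,\dots,\mathcal D_K$. The current dataset $D_t$ has $n_t$ samples from group $I_t$. A replay buffer of capacity $M$ holds a set $M_t^k$ of $m_t^k$ samples from group $k$. The numbers of available samples are

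$$s_k:=m_t^k+n_t\mathbf 1\{k=I_t\},\qquad s_{\min}:=\min_k s_k .$$

Let $L_k(w):=\mathbb E_{z\sim\mathcal D_k}\ell(w,z)$, and let $\hat L_k(w)$ be the average loss over the available samples of group $k$.

In Section 3 we use the sampling model of the original proof. The arrival sequence and replay counts are arbitrary but fixed, each $s_k$ is positive, and the $s_k$ samples of group $k$ are i.i.d. from $\mathcal D_k$.

### 2.2 GRCL Formulation

Given $\lambda\ge0$ and a reference distribution $u_t$, define for $\nu$ in the simplex $\Delta_K$

$$f(w,\nu):=\sum_{k=1}^K\nu^kL_k(w)-\lambda\,\mathrm{KL}(\nu\|u_t),\qquad \phi(w):=\max_{\nu\in\Delta_K}f(w,\nu).$$

Define $\hat f$ and $\hat\phi$ in the same way from $\hat L_k$. The GRCL model $w_t$ minimizes $\hat\phi$ over $\mathcal W\subset\mathbb R^d$, and $w^*$ minimizes $\phi$. The excess risk is

$$\mathcal E_{\rm GRCL}(w_t):=\mathbb E[\phi(w_t)-\phi(w^*)].$$

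The bound involves two random weight vectors,

$$q\in\arg\max_\nu f(w_t,\nu),\qquad q'\in\arg\max_\nu\hat f(w^*,\nu),$$

written $q_t(w_t)$ and $q_{D_t\cup M_t}$ in Anonymous (2026). As there, the optimizers are taken to exist and to be measurable.

**Assumption 1** (Boundedness and Lipschitz continuity). *For all $w,w'\in\mathcal W$ and all $z$, we have $\|w\|\le W$, $|\ell(w,z)|\le B$, and $|\ell(w,z)-\ell(w',z)|\le L\|w-w'\|$.*

We write the complexity term as

$$\psi_c(m):=c\sqrt{\frac{2d\ln(1+2LW\sqrt m/B)}{m}}+\frac2{\sqrt m}.$$

The function $\psi$ of Anonymous (2026) is $\psi_4$.

## 3 Rehearsal GRCL with Known Group Identities

In this section, we state the main bound and then the one lemma on which it depends.

### 3.1 Excess Risk of the GRCL Model Update

**Proposition 1.** *Under Assumption 1,*

$$\mathcal E_{\rm GRCL}(w_t)\le B\sum_{k=1}^K\mathbb E[q^k+q'^k]\,\psi_1(s_k)+2B\sqrt{\frac{2\ln K}{s_{\min}}}.\tag{1}$$

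Appendix A contains the full proof. Since $\psi_1\le\psi_4$, the bound (1) implies Proposition 1 of Anonymous (2026).

### 3.2 Adversarial Weights as Densities

Call a random function $G:\mathcal W\to\mathbb R$ an *$s$-sample error* if every realization is $2L$-Lipschitz and

$$\mathbb E\,e^{aG(w)}\le e^{a^2B^2/(2s)}\qquad\text{for all fixed }w\in\mathcal W,\ a\in\mathbb R.$$

The basic examples are $\pm(L_k-\hat L_k)$, with $s=s_k$.

**Lemma 1.** *Let $G$ be an $s$-sample error, $\hat w$ a random point of $\mathcal W$, and $Q\in[0,1]$ a random variable with mean $p$. Whatever the dependence among them,*

$$\mathbb E[Q\,G(\hat w)]\le Bp\left(\psi_1(s)+\sqrt{\frac{2\ln(1/p)}{s}}\right),\tag{2}$$

*where the right-hand side is read as zero if $p=0$.*

The lemma is also proved in Appendix A. The density $Q/p$ is at most $1/p$, so reweighting by it inflates an exponential moment by at most that factor. The dependence between weight and error therefore costs only $\ln(1/p)$. Averaged over the groups, this cost is at most $\ln K$, which accounts for the last term of (1).

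## 4 Rehearsal GRCL with EM-MMD Group Identification

We now turn to unknown group identities and random replay sizes. The proof of Proposition 1 uses nothing from this section.

Let $\kappa$ be a positive definite kernel with $0\le\kappa\le F$. The maximum mean discrepancy (MMD) between two distributions or datasets is the Hilbert-space distance between their kernel mean embeddings (Gretton et al., 2012). Online expectation-maximization (EM) supplies estimates $\hat{\mathcal D}_{t-1}^k$, and the EM-MMD rule assigns $D_t$ to

$$\hat I_t\in\arg\min_k\mathrm{MMD}(\hat{\mathcal D}^k_{t-1},D_t).$$

The buffers and the empirical losses $\hat L_k$ now use these assignments, while $s_k$ keeps its formula from Section 2. The following conditions are assumed in, or follow directly from, Appendix C.4 of Anonymous (2026).

**Assumption 2** (Stationary, separated groups).

1. *The pairs $(I_t,D_t)$ are i.i.d., with $\mathbb P(I_t=k)=\pi_k>0$ for $k\in[K]$. Given $I_t=k$, the dataset consists of $n$ i.i.d. samples from $\mathcal D_k$.*
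2. *The estimates depend only on the tasks received so far, and $\max_k\mathrm{MMD}(\hat{\mathcal D}_t^k,\mathcal D_k)\to0$ almost surely.*
3. *For some $\delta\in(0,1)$ and $\varepsilon>0$, we have $\mathrm{MMD}(\mathcal D_i,\mathcal D_j)\ge2\rho+\varepsilon$ for $i\ne j$, where $\rho:=\sqrt{F/n}+\sqrt{2F\ln(1/\delta)/n}$.*
4. *Almost surely, all $m_t^k$ are positive for large $t$.*

We include all $K$ groups in $\phi$. Including only those seen so far changes the bounds by $o(1)$, because all groups appear in finite time.

We keep the reference reservoirs of the original statement. Write $\hat L_S$ for the average loss on a sample set $S$, and let $H_t^k$ be the pool of all samples assigned to group $k$ before time $t$. For $1\le r\le M$, let $R_t^{k,r}$ be a reservoir of capacity $r$ run on this pool: the $g$-th sample, for $g>r$, replaces a uniformly chosen slot with probability $r/g$. Given the tasks, $R_t^{k,r}$ is a uniform $r$-subset of $H_t^k$ whenever $r\le|H_t^k|$.

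The actual buffer takes these same reservoir steps whenever its sizes equal their targets. It shares its random draws with the reference reservoir of equal capacity. Their discrepancy is

$$A_t:=\max_k\sup_w\big|\hat L_{M_t^k}(w)-\hat L_{R_t^{k,m_t^k}}(w)\big|.$$

If some $m_t^k$ is zero, $A_t$ and the integrands in (3) are set to zero. Finally, put

$$\beta_k:=\frac{(1-\pi_k)\delta}{\pi_k(1-\delta)+(1-\pi_k)\delta},\qquad\beta:=\max\{\delta,\beta_1,\dots,\beta_K\}.$$

**Proposition 2.** *Under Assumptions 1 and 2, $\liminf_t\mathbb P(\hat I_t=I_t\mid I_t=k)\ge1-\delta$ for every $k$, and*

$$\begin{aligned}\mathcal E_{\rm GRCL}(w_t)\le{}&B\,\mathbb E\sum_k(q^k+q'^k)\psi_1(s_k)+2B\sqrt{2\ln(KM+1)\,\mathbb E[1/s_{\min}]}\\&+2\mathbb EA_t+2B\delta+4B\beta+o(1).\end{aligned}\tag{3}$$

*Suppose also that, almost surely, the replay sizes eventually equal fixed targets, each at least a deterministic $\underline m\ge1$. Then $\mathbb EA_t\to0$ and*

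$$\mathcal E_{\rm GRCL}(w_t)\le2B\psi_1(\underline m)+2B\sqrt{\frac{2\ln(KM+1)}{\underline m}}+\frac{6B\delta}{\min_k\pi_k}+o(1).\tag{4}$$

We prove this in Appendix B. Each term of (3) is at most its counterpart in Proposition 5 of Anonymous (2026), which has $\psi_4$ for $\psi_1$, $\ln(2K(M+1))+1$ for $\ln(KM+1)$, and $\delta+\max_k\beta_k$ for $\beta$. The bound (4) gives the rate in Proposition 3 of that work.

## 5 Conclusion

The main GRCL bound follows from one weighted maximal inequality applied to each group. Applied to each pair of a group and a buffer size, the same inequality controls the sampling error under estimated identities and adaptive replay sizes.

## A Missing Details in Section 3

The only result we quote is Hoeffding's lemma (Hoeffding, 1963): if $|Y|\le B$, then $\mathbb Ee^{a(Y-\mathbb EY)}\le e^{a^2B^2/2}$ for all real $a$.

*Proof of Proposition 1.* The definitions of the optimizers give

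$$\hat f(w_t,q)\le\hat\phi(w_t)\le\hat\phi(w^*)=\hat f(w^*,q'),$$

as well as $\phi(w_t)=f(w_t,q)$ and $\phi(w^*)\ge f(w^*,q')$. Hence $\phi(w_t)-\phi(w^*)\le(f-\hat f)(w_t,q)+(\hat f-f)(w^*,q')$. The KL terms cancel, leaving

$$\phi(w_t)-\phi(w^*)\le\sum_kq^k(L_k-\hat L_k)(w_t)+\sum_kq'^k(\hat L_k-L_k)(w^*).\tag{5}$$

By Assumption 1, Hoeffding's lemma, and independence within group $k$, the functions $\pm(L_k-\hat L_k)$ are $s_k$-sample errors. With $p_k:=\mathbb Eq^k$, Lemma 1 bounds the expectation of the first sum in (5) by

$$B\sum_kp_k\psi_1(s_k)+B\sqrt{\frac2{s_{\min}}}\sum_{k:\,p_k>0}p_k\sqrt{\ln(1/p_k)}.$$

The last sum is at most $\sqrt{\ln K}$ by Jensen's inequality, since $\sqrt{\ln x}$ is concave and increasing on $[1,\infty)$. The second sum in (5) obeys the same bound with $p_k:=\mathbb Eq'^k$. Adding the two gives (1). □

*Proof of Lemma 1.* Assume $p>0$ and put $\sigma:=B/\sqrt s$. Choose a maximal set $V\subset\mathcal W$ with pairwise distances greater than $\sigma/L$ (a single point if $L=0$). The balls of radius $\sigma/(2L)$ around its points are disjoint and lie in a ball of radius $W+\sigma/(2L)$. Comparing volumes gives

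$$|V|\le N:=(1+2LW/\sigma)^d.$$

By maximality, $\hat w$ is within $\sigma/L$ of $V$. Thus $G(\hat w)\le2\sigma+X$, where $X:=\max_{v\in V}G(v)$.

Let $x:=\mathbb E[QX]/p$. For every real $a$, Jensen's inequality under the density $Q/p\le1/p$ gives

$$e^{ax}\le\mathbb E\Big[\frac Qp\,e^{aX}\Big]\le\frac1p\sum_{v\in V}\mathbb Ee^{aG(v)}\le\frac Np\,e^{a^2\sigma^2/2}.$$

Taking $a=x/\sigma^2$ yields $x^2\le2\sigma^2\ln(N/p)$. Therefore

$$\frac{\mathbb E[QG(\hat w)]}{p}\le2\sigma+x\le2\sigma+\sigma\sqrt{2\ln N}+\sigma\sqrt{2\ln(1/p)}.$$

The first two terms on the right sum to $B\psi_1(s)$, which proves (2). □

## B Missing Details in Section 4

We quote two further results, both of which the original proof also uses.

- **Sampling without replacement** (Hoeffding, 1963, Theorem 4). For a continuous convex function $h$, the mean of $h$ applied to the sum of $r$ uniform draws from a finite list of reals is no larger without replacement than with replacement.
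- **Bounded differences** (McDiarmid, 1989). If $h$ is a function of $n$ independent variables and changing one of them changes $h$ by at most $c$, then $\mathbb P(h>\mathbb Eh+v)\le e^{-2v^2/(nc^2)}$ for $v>0$.

Steps 1 and 4 below adapt the arguments of Anonymous (2026). The simplifications are in Steps 2 and 3.

*Proof of Proposition 2.*

**Step 1: Identification.** Call task $\tau$ *typical* if $\mathrm{MMD}(D_\tau,\mathcal D_{I_\tau})\le\rho$. Given $I_\tau$, this MMD is the norm of the centered average of $n$ i.i.d. feature vectors of norm at most $\sqrt F$. Its second moment is at most $F/n$, and changing one sample moves it by at most $2\sqrt F/n$. By bounded differences, a task of any given group is typical with probability at least $1-\delta$.

From an almost surely finite time $T_0$ on, every estimate is at distance less than $\varepsilon/2$ from its group. A typical task is then at distance less than $\rho+\varepsilon/2$ from its own estimate, and more than $\rho+\varepsilon/2$ from every other. It is therefore assigned correctly, so

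$$\mathbb P(\hat I_t\ne I_t\mid I_t=k)\le\delta+\mathbb P(T_0>t)/\pi_k=\delta+o(1).$$

**Step 2: Bias of the pools.** Fix $k$, and let $S:=\{\tau<t:\hat I_\tau=k\}$ and $S':=\{\tau<t:I_\tau=k\}$. Typicality depends only on the i.i.d. pair $(I_\tau,D_\tau)$. Step 1 and the ordinary strong law thus give, almost surely,

$$\frac{|S'|}t\to\pi_k,\qquad\liminf_t\frac{|S\cap S'|}t\ge\pi_k(1-\delta),\qquad\limsup_t\frac{|S\setminus S'|}t\le(1-\pi_k)\delta.$$

The total variation distance between the uniform distributions on $S$ and $S'$ equals

$$1-\frac{|S\cap S'|}{\max\{|S|,|S'|\}}=\max\left\{\frac{|S\setminus S'|}{|S|},\frac{|S'\setminus S|}{|S'|}\right\},$$

and its upper limit is at most $\max\{\beta_k,\delta\}$. The averages of $\hat L_{D_\tau}(w)\in[-B,B]$ over $S$ and over $S'$ differ by at most $2B$ times this distance.

The average over $S$ is $\hat L_{H_t^k}(w)$. The average over $S'$ converges almost surely to $L_k(w)$ on a countable dense subset of $\mathcal W$. The convergence is uniform, because all these functions are $L$-Lipschitz and $\mathcal W$ is totally bounded. Hence

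$$b_t:=\max_k\sup_w|\hat L_{H_t^k}(w)-L_k(w)|$$

satisfies $\limsup_tb_t\le2B\beta$ almost surely, with empty averages read as zero. Since $b_t\le2B$, the reverse Fatou lemma gives $\mathbb Eb_t\le2B\beta+o(1)$.

**Step 3: Sampling error.** Let $\mathbb E'$ denote expectation given $(I_\tau,D_\tau)_{\tau<t}$ and $I_t$. For $1\le r\le\min\{M,|H_t^k|\}$, put $s_{k,r}:=r+n\mathbf 1\{k=I_t\}$ and

$$G_{k,r}:=\frac{r\,(\hat L_{H_t^k}-\hat L_{R_t^{k,r}})+n\mathbf 1\{k=I_t\}(L_k-\hat L_{D_t})}{s_{k,r}}.$$

Conditionally, $R_t^{k,r}$ is drawn without replacement from a fixed pool and is independent of $D_t$. By Hoeffding's comparison theorem and lemma, $\pm G_{k,r}$ are $s_{k,r}$-sample errors under $\mathbb E'$.

Let $\Omega$ be the event that $\hat I_t=I_t$ and all $m_t^k$ are positive. Its complement has probability at most $\delta+o(1)$, so it contributes at most $2B\delta+o(1)$ to the excess risk. On $\Omega$, with $r=m_t^k$,

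$$L_k-\hat L_k-G_{k,r}=\frac r{s_k}\Big[(L_k-\hat L_{H_t^k})+(\hat L_{R_t^{k,r}}-\hat L_{M_t^k})\Big],$$

which is at most $b_t+A_t$ in absolute value. Inequality (5) holds for every realization of the data. We may therefore replace $L_k-\hat L_k$ in it by $G_{k,m_t^k}$, at a total cost of $2(b_t+A_t)$.

Set $Q_{k,r}:=\mathbf 1_\Omega\,q^k\,\mathbf 1\{m_t^k=r\}$ and $p_{k,r}:=\mathbb E'Q_{k,r}$. Lemma 1 and the Cauchy–Schwarz inequality give

$$\mathbb E'\sum_{k,r}Q_{k,r}G_{k,r}(w_t)\le B\sum_{k,r}p_{k,r}\psi_1(s_{k,r})+B\sqrt{\sum_{k,r}\frac{p_{k,r}}{s_{k,r}}}\sqrt{2\sum_{k,r}p_{k,r}\ln\frac1{p_{k,r}}}.$$

On the right, the first sum equals $\mathbb E'[\mathbf 1_\Omega\sum_kq^k\psi_1(s_k)]$, and the second is at most $\mathbb E'[\mathbf 1_\Omega/s_{\min}]$. The third is at most $\ln(KM+1)$, since adding one atom turns $(p_{k,r})$ into a probability vector with at most $KM+1$ entries.

The same argument applies with $(q',-G_{k,r},w^*)$ in place of $(q,G_{k,r},w_t)$. Adding the two bounds, taking expectations, and using concavity of the square root and Step 2 proves (3).

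**Step 4: Stabilized sizes.** By Step 2, every pool grows without bound. In a reference reservoir, the $g$-th sample overwrites a given slot with probability $1/g$, independently over $g>r$ given the tasks. By the second Borel–Cantelli lemma, almost surely every slot of every reference reservoir is overwritten infinitely often.

Once the sizes have stabilized, each actual buffer receives the same overwrites as its reference, so the two eventually coincide. Thus $A_t=0$ for all large $t$ almost surely, and $\mathbb EA_t\to0$ by bounded convergence.

Finally, $\mathbb P(s_{\min}<\underline m)\to0$, and $\psi_1$ is decreasing because $\ln(1+cy)/y$ is nonincreasing in $y>0$ for $c\ge0$. The denominator of $\beta_k$ is at least $\min\{\pi_k,1-\pi_k\}\ge\pi_k(1-\pi_k)$, so $\beta\le\delta/\min_k\pi_k$. Substituting these facts into (3) gives (4). □
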